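# A Bounded Interactive Model for Matrix Completion with Side Information: Sampling Rates without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse interactive model of Lu, Liang, Sun and Bi completes a matrix $F=X^TGY$ from logarithmically many entries when $G$ has small $\ell_1$ norm. We ask how many entries are needed if we assume only that $|x^TGy|\le1$ for all $x,y\in[-1,1]^d$. We consider features in $[-1,1]$, bounded noisy ratings, a small mean squared error $\epsilon$, and $d\ge\epsilon^{-2}$ features.

If $F$ has rank at most $r$ and the sampling distribution is arbitrary, the minimax sample size is at least of order $(r+\log d+(r\epsilon)^{1/7}\log d)/\epsilon^2$. It is at most of the same order with $1/7$ replaced by $1/2$. Thus the costs of rank and of feature selection add, uniformly in $d$, exactly when $r\epsilon=O(1)$. The lower bound comes from a code for two-server private information retrieval.

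If the rank is unrestricted and the sampling distribution is a mixture of $T$ product distributions, the sample size is $\Theta((\min\{T/\epsilon,d\}+\log d)/\epsilon^2)$, for worst-case correlated features. These upper bounds use an inefficient estimator that knows the sampling distribution. A convex program that does not know it is within a factor $O(\log d)$ of optimal.

## 1 Introduction

Matrix completion is used to predict missing ratings, drug responses and other pairwise data. Without further information, the number of observed entries must grow at least linearly in the size $N$ of the matrix [1]. When the row and column entities have feature matrices $X$ and $Y$, one can instead fit the inductive model

$$F=X^TGY. \tag{1}$$

Most analyses of (1) assume that $G$ has low rank or small nuclear norm, and their bounds are at least linear in the number $d$ of features [2, 3, 4, 5]. For arbitrary sampling, Ledent et al. [6] obtain $\tilde O(d^{3/2}\sqrt r)$ with the nuclear norm and $\tilde O(dr)$ with an adjusted norm. Lu, Liang, Sun and Bi [7] observe that $F$ can have low rank when $G$ does not, and they penalize $\|G\|_1$ instead. Their Theorem 2 gives $\epsilon$-recovery under any sampling distribution, with a leading term $\gamma^2\log N/\epsilon^2$ when $\|G\|_1\le\gamma$. For features in $[-1,1]$, the standard form of this bound is $O(\gamma^2\log d/\epsilon^2)$ [8].

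Boundedness is known to replace sparsity in one special case. Eskenazis and Ivanisvili [9] learn bounded quadratic polynomials on the cube from $O(\epsilon^{-3}\log d)$ noiseless examples. Eskenazis, Ivanisvili and Streck [10] show that $\log d$ is necessary, and they bound the metric entropy of this class. Both works take the features to be independent uniform signs. Side features are usually correlated, and so is the choice of which user rates which item.

In this paper we study how far the $\epsilon$-recovery result of [7] extends when the $\ell_1$ bound is replaced by boundedness on the feature cube. Under the assumptions in the abstract, our contributions are as follows.

(i) For rank $r$ and arbitrary sampling, we prove that $O((r+\log d+\sqrt{r\epsilon}\log d)/\epsilon^2)$ entries suffice. We construct an example showing that the last term cannot be replaced by anything of smaller order than $(r\epsilon)^{1/7}\log d$. At constant accuracy, the rate $r\log d$ given by the $\ell_1$ argument can therefore be improved, but not to $r+\log d$.

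(ii) For mixtures of $T$ product distributions and unrestricted rank, we find the sample complexity up to absolute constants. Under uniform sampling it is $\Theta(\epsilon^{-3}+\epsilon^{-2}\log d)$. For bilinear forms this improves the bound of [9], while allowing noise and arbitrary dependence among the features of each side.

(iii) We show that every bounded model is close, under the sampling distribution, to a model of small $\ell_1$ norm. As a result, a constrained variant of the program in [7] loses at most a factor $O(\log d)$.

The upper bounds combine Grothendieck's factorization [11] with Maurey's sampling method. The square root in (i) has the same origin as those in the query algorithm of Aaronson and Ambainis [12] and the bound of Katz and Trevisan [13]. Our example uses a known way of splitting a polynomial between two parties [14, 15], also familiar from the Croot–Lev–Pach lemma [16]. What is new there is the realization of the whole decoder as one bounded low-rank interaction matrix.

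## 2 The Bounded Interactive Model

Let $X\in[-1,1]^{d\times m}$ and $Y\in[-1,1]^{d\times n}$ have columns $x_i$ and $y_j$. Define

$$\|G\|_\square=\max_{x,y\in[-1,1]^d}x^TGy,\qquad 
\mathcal F_r=\{X^TGY:\ \|G\|_\square\le1,\ \operatorname{rank}(X^TGY)\le r\}.$$

The bound concerns every possible pair of profiles, not only the users and items in the matrix. As in [7], the rank condition is placed on $F$, and $G$ may have full rank. Taking $r=d$ removes the rank condition.

The analysis in [7] allows a general regularizer $g(G)$. If $g$ is a norm and $g(G)\le1$ keeps the predictions in $[-1,1]$ for all admissible features, then $g\ge\|\cdot\|_\square$ by definition. So we are using the weakest such norm. It can be far below $\|G\|_1$: a Hadamard matrix divided by $d^{3/2}$ has $\|G\|_\square\le1$ and $\|G\|_1=\sqrt d$.

We observe $s$ independent triples $(i,j,z)$. The entry $(i,j)$ is drawn from a distribution $P$, and the rating $z\in[-1,1]$ has conditional mean $F_{ij}$. Write $\|M\|_P^2=\sum_{ij}P_{ij}M_{ij}^2$. An estimator achieves *$\epsilon$-recovery* if $\mathbb E\|\hat F-F\|_P^2\le\epsilon$ for every $F\in\mathcal F_r$ and every such law of the ratings.

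We call $P$ a *$T$-mixture* if it is a convex combination $\sum_{\tau\le T}\pi_\tau\,\mu_\tau\times\nu_\tau$ of product distributions. Uniform sampling has $T=1$, and $T=\infty$ means that $P$ is arbitrary. Let $s^*(d,r,T,\epsilon)$ be the least $s$ for which $\epsilon$-recovery is possible for all $m,n,X,Y$ and all $T$-mixtures $P$. The estimator may depend on $X$, $Y$ and $P$.

Throughout, $c,C,\epsilon_0$ denote positive absolute constants. We do not treat exact recovery or corrupted features.

## 3 Recovery Analysis

This section states the bounds on $s^*$. All proofs are in the supplementary materials.

### 3.1 Sample Complexity for $\epsilon$-Recovery

**Theorem 1.** *Let $0<\epsilon\le\epsilon_0$, $d\ge\epsilon^{-2}$, $1\le r\le d$ and $1\le T\le\infty$. Then*

$$c\,\frac{\min\{T/\epsilon,\ r\}+\log d}{\epsilon^2}\ \le\ s^*(d,r,T,\epsilon)\ \le\ C\,\frac{\min\{T/\epsilon,\ r+\sqrt{r\epsilon}\,\log d\}+\log d}{\epsilon^2}.$$

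*For $T=1$, the lower bound holds with uniform sampling.*

The two sides agree up to a constant in each of the following cases.

- There is no rank condition, since $\sqrt d\log d=O(d)$.
- $T=O(1)$, since either $r\ge T/\epsilon$ or $\sqrt{r\epsilon}\le\sqrt T$.
- $\epsilon\le1/r$.
- $\epsilon\le1/\log d$, since then $\sqrt{r\epsilon}\log d\le\sqrt{r\log d}\le r+\log d$.

In these cases, dependence between the sampled user and the sampled item costs $\min\{T/\epsilon,r\}$. Finding the relevant features costs $\log d$, and the two costs add.

### 3.2 An Example in Which the Costs Do Not Add

One might expect the remaining term $\sqrt{r\epsilon}\log d$ to be an artifact of the proof. The next theorem shows that a term of this form is necessary.

**Theorem 2.** *(a) Let $r\ge1$ and $\log_2d\ge4r^{3/5}$. There are features and a set of at least $c\,r^{1/7}\log d$ entries on which the matrices in $\mathcal F_r$ take every pattern of values $\pm1$.*

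*(b) Let $0<\epsilon\le\epsilon_0$, $d\ge\epsilon^{-2}$ and $1\le r\le d$. Then*

$$s^*(d,r,\infty,\epsilon)\ \ge\ c\,\frac{r+\log d+(r\epsilon)^{1/7}\log d}{\epsilon^2}.$$

The new term dominates when the rank is small and the features are numerous. As $d\to\infty$, the coefficient of $\epsilon^{-2}\log d$ lies between $c\max\{1,r\epsilon\}^{1/7}$ and $C\max\{1,r\epsilon\}^{1/2}$. It is therefore bounded exactly when $r\epsilon$ is bounded. Part (a) shows that the effect is present even with exact ratings, because an unseen entry of that set cannot be predicted.

In the example, the nonzero block of $G$ is one fixed matrix of order at most $r$. Only its position is unknown. The index of each selected feature stores one symbol of a two-query code. Each user–item pair runs the decoder for one message bit, on all query pairs at once.

The lower bounds are unchanged if users and items are duplicated and $P$ is split evenly among the copies. They therefore hold for arbitrarily large $N$, including the regime $d\ll N$ of [7].

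## 4 A Convex Program

The estimator behind Theorem 1 searches over a net that depends on $P$. We now consider a constrained variant of the formulation in [7]:

$$\min_{G,E}\ \sum_{t=1}^s(E_{i_tj_t}-z_t)^2\quad\text{subject to}\quad E=X^TGY,\quad\|G\|_1\le\gamma,\quad\max_{ij}|E_{ij}|\le2. \tag{2}$$

**Theorem 3.** *Let $d\ge2$, $0<\epsilon\le1$, and $\gamma=2\sqrt{\min\{T\lceil8/\epsilon\rceil,\,r\}}$. For every $T$-mixture $P$, a solution $\hat E$ of (2) achieves $\epsilon$-recovery once*

$$s\ \ge\ C\min\{T/\epsilon,\ r\}\,\frac{\log d}{\epsilon^2}.$$

*The same holds if the constraint $\|E\|_*\le2\sqrt{mn}$ is added.*

Program (2) uses $P$ only through the choice of $\gamma$. In the range of Theorem 1, it is within a factor $O(\log d)$ of optimal. The sparsity that [7] assumes is thus a consequence of boundedness, together with either low rank or a small number of mixture components.

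## 5 Conclusion

We have bounded the sample complexity of the interactive model with no sparsity assumption on $G$. The bounds are sharp for unrestricted rank, for a bounded number of product components, and for small $\epsilon$. Under arbitrary sampling, rank and feature selection interact polynomially once $r\epsilon$ is large. We have not determined the exponent of this interaction, which lies between $1/7$ and $1/2$. We also leave open whether an efficient estimator can attain the rates of Theorem 1.

---

# Supplementary Materials

Section A proves the upper bounds, Section B proves the lower bound in Theorem 1, and Section C constructs the example. Lemmas 3 and 4 are the standard links between metric entropy and minimax risk (see [18]). We prove the forms that we use.

## A Upper Bounds on the Sampling Complexity

We use Grothendieck's theorem in the following form [11]. If $\|G\|_\square\le1$, there are probability vectors $p,q$ such that

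$$|x^TGy|\le1.8\,\Big(\sum_ap_ax_a^2\Big)^{1/2}\Big(\sum_bq_by_b^2\Big)^{1/2}\qquad\text{for all }x,y\in\mathbb R^d.$$

Mixing $p$ and $q$ with the uniform vector at weight $0.1$ makes them positive and raises the constant to at most $2$. Writing $D_p=\operatorname{diag}(\sqrt{p_a})$, we get $G=D_pUD_q$ with $\|U\|_{op}\le2$.

Call $G'$ *$k$-factored* if $G'=D_pVD_q$, where $p,q$ are positive probability vectors, $\|V\|_{op}\le2$ and $\operatorname{rank}V\le k$. We have $\|D_px\|_2\le1$ for $x\in[-1,1]^d$. Together with Cauchy–Schwarz, this gives

$$\|G'\|_\square\le2,\qquad\|G'\|_1\le\|V\|_F\le2\sqrt k,\qquad\|X^TG'Y\|_*\le2\sqrt{mn}. \tag{3}$$

### A.1 Approximation and covering

Part (a) of the first lemma is a matrix form of the classical comparison between nuclear and $2$-summing norms.

**Lemma 1.** *Let $F\in\mathcal F_r$, let $P$ be a $T$-mixture, and let $k\ge1$ be an integer. In (b) and (c), assume $T<\infty$.*

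*(a) $F=X^TG'Y$ for some $r$-factored $G'$.*

*(b) There are $k$-factored $G_1,\dots,G_T$, with common $p,q$, such that $\|F-X^TG_\tau Y\|_{\mu_\tau\times\nu_\tau}^2\le4/k$ for each $\tau$.*

*(c) There is a $Tk$-factored $G'$ with $\|F-X^TG'Y\|_P^2\le4/k$.*

**Proof.** Put $u_i=D_px_i$ and $v_j=D_qy_j$. These have norm at most one, and $F_{ij}=u_i^TUv_j$.

For (a), let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of the $u_i$ and of the $v_j$. The matrix $V=\Pi U\Pi'$ also represents $F$. The $u_i$ and $v_j$ span the ranges of these projections, so $\operatorname{rank}V=\operatorname{rank}F$.

For (b) and (c), note that $\Sigma_\tau=\mathbb E_{i\sim\mu_\tau}u_iu_i^T$ has trace at most one. Suppose the range of an orthogonal projection $\Pi$ contains the top $\min\{k,d\}$ eigenvectors of $\Sigma_\tau$. Then $\|(I-\Pi)\Sigma_\tau(I-\Pi)\|_{op}\le1/k$. Since $i$ and $j$ are independent under $\mu_\tau\times\nu_\tau$,

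$$\mathbb E\big(u_i^T(I-\Pi)Uv_j\big)^2\le\frac1k\,\mathbb E\|Uv_j\|_2^2\le\frac4k.$$

Take $V=\Pi U$. For (b), let $\Pi$ project onto these eigenvectors for the given $\tau$. For (c), let it project onto their joint span over all $\tau$. ∎

**Lemma 2.** *Let $P_1,\dots,P_T$ be arbitrary distributions on entries, with positive weights $\pi_\tau$ summing to one. Give $T$-tuples of matrices the squared norm $\sum_\tau\pi_\tau\|M_\tau\|_{P_\tau}^2$. Let $d\ge2$ and $0<\delta\le1$. The tuples $(X^TG_\tau Y)_\tau$, where the $G_\tau$ are $k$-factored with common $p,q$, can be covered by*

$$\exp\Big(\frac C\delta\big(Tk+(1+\sqrt{k\delta})\log d\big)\Big)$$

*balls of radius $7\sqrt\delta$.*

**Proof.** Let $G_\tau=D_pV_\tau D_q$ and $t=\lceil1/\delta+\sqrt{k/\delta}\,\rceil$. Draw $a_1,\dots,a_t$ from $p$ and $b_1,\dots,b_t$ from $q$, all independently. Define $t\times t$ matrices

$$Z_\tau(l,l')=\frac{V_\tau(a_l,b_{l'})}{t^2\sqrt{p_{a_l}q_{b_{l'}}}}.$$

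Then $\mathbb E\|Z_\tau\|_F^2=\|V_\tau\|_F^2/t^2\le4k/t^2$.

Fix $\tau$ and $x,y\in[-1,1]^d$, and put $f(a,b)=V_\tau(a,b)x_ay_b/\sqrt{p_aq_b}$. For $a\sim p$ and $b\sim q$, we have $\mathbb Ef=x^TG_\tau y$ and

$$\mathbb Ef^2\le4k,\qquad \mathbb E_a(\mathbb E_bf)^2\le\|V_\tau D_qy\|_2^2\le4,\qquad\mathbb E_b(\mathbb E_af)^2\le4.$$

Two terms of the sum $t^{-2}\sum_{l,l'}f(a_l,b_{l'})$ are independent unless they share $l$ or $l'$. The variance of this sum is therefore at most $8/t+4k/t^2\le12\delta$.

Let $X_a$ and $Y_b$ consist of the sampled rows of $X$ and $Y$. Average the variance bound over $\tau$ and the entries, and apply Markov's inequality twice. Some draw then satisfies both

$$\sum_\tau\pi_\tau\|X^TG_\tau Y-X_a^TZ_\tau Y_b\|_{P_\tau}^2\le36\delta,\qquad\sum_\tau\pi_\tau\|Z_\tau\|_F^2\le\frac{12k}{t^2}. \tag{4}$$

There are at most $d^{2t}$ draws. Fix one, and consider all tuples $(X_a^TZ_\tau Y_b)_\tau$ that obey the second inequality in (4). They form the image of a Euclidean ball of radius $\sqrt{12k}/t$, in the coordinates $\sqrt{\pi_\tau}Z_\tau$, under a block diagonal linear map.

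The features are bounded by one, so each block has squared Hilbert–Schmidt norm at most $t^2$. The image therefore has Gaussian width at most $\sqrt{12kT}$. Sudakov's inequality [17] says that a set of Gaussian width $w$ is covered by $\exp(Cw^2/\delta)$ balls of radius $\sqrt\delta$. Combining this cover with the first inequality in (4) proves the lemma. ∎

### A.2 Estimation

**Lemma 3.** *Let $\mathcal N$ be a finite set of matrices with entries in $[-1,1]$, and let $\hat F$ minimize the empirical squared error over $\mathcal N$. Then*

$$\mathbb E\|\hat F-F\|_P^2\le2\min_{M\in\mathcal N}\|M-F\|_P^2+\frac{64\log|\mathcal N|}{s}.$$

**Proof.** Let $W_M=(M_{ij}-z)^2-(F_{ij}-z)^2$, and let $\bar W_M$ be its sample mean. Then $|W_M|\le4$, $\mathbb EW_M=\|M-F\|_P^2$ and $\mathbb EW_M^2\le16\,\mathbb EW_M$.

Using $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{-W_M/32}\le e^{-\mathbb EW_M/64}$. Summing exponential moments over $M$ and applying Jensen's inequality gives

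$$\mathbb E\max_M\Big(\tfrac12\mathbb EW_M-\bar W_M\Big)\le\frac{32\log|\mathcal N|}{s}.$$

The claim follows because $\bar W_{\hat F}\le\bar W_M$ for every $M\in\mathcal N$. ∎

**Proof of the upper bound in Theorem 1.** We cover $\mathcal F_r$ in two ways, by balls of squared radius $C\delta$.

First, apply Lemma 2 with the single distribution $P$ and $k=r$. By Lemma 1(a), the logarithm of the number of balls is at most $C(r+\log d+\sqrt{r\delta}\log d)/\delta$.

Second, for finite $T$, apply Lemma 2 with $P_\tau=\mu_\tau\times\nu_\tau$ and $k=\lceil1/\delta\rceil$. The map $F\mapsto(F,\dots,F)$ is an isometry from $\|\cdot\|_P$ into the space of tuples. By Lemma 1(b), the logarithm of the number of balls is at most $C(T/\delta+\log d)/\delta$.

Take the smaller cover, and choose one member of $\mathcal F_r$ from each ball that meets $\mathcal F_r$. With $\delta=c\epsilon$, this gives a net $\mathcal N\subseteq\mathcal F_r$ of squared radius $\epsilon/4$. By Lemma 3, $s\ge128\log|\mathcal N|/\epsilon$ observations suffice. ∎

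**Proof of Theorem 3.** Use Lemma 1(a), or Lemma 1(c) with $k=\lceil8/\epsilon\rceil$, according to which term attains the minimum in $\gamma$. By (3), we obtain a feasible $E'$ with $\|E'-F\|_P^2\le\epsilon/2$. It also satisfies the optional nuclear norm constraint.

The squared loss is $6$-Lipschitz on $[-2,2]$, and the population risk of $E$ exceeds that of $F$ by $\|E-F\|_P^2$. The $\ell_1$ ball of radius $\gamma$, over $d^2$ features bounded by one, has Rademacher complexity at most $\gamma\sqrt{2\log(2d^2)/s}$ [8]. Symmetrization and contraction give

$$\mathbb E\|\hat E-F\|_P^2\le\frac\epsilon2+12\gamma\sqrt{\frac{2\log(2d^2)}s}.$$

For the stated $s$, this is at most $\epsilon$. ∎

## B Lower Bounds on the Sampling Complexity

**Lemma 4.** *Suppose that $\mathcal F_r$ contains $K\ge16$ matrices with $\|F\|_P^2\le2\eta$ and pairwise $\|F-F'\|_P^2\ge\eta$, where $\eta>8\epsilon$. Then $\epsilon$-recovery requires $s\ge\log K/(8\eta)$.*

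**Proof.** Choose $F$ uniformly among these matrices, and use ratings $\pm1$ with mean $F_{ij}$. The Kullback–Leibler divergence of one rating from a uniform sign is at most $F_{ij}^2$. The mutual information between $F$ and the sample is thus at most $2s\eta$.

If $s<\log K/(8\eta)$, Fano's inequality shows that the candidate nearest to $\hat F$ is wrong with probability at least $1/2$. In that event $\|\hat F-F\|_P^2\ge\eta/4$. The risk is then at least $\eta/8>\epsilon$. ∎

**Lemma 5.** *A subset of $\{\pm1\}^D$ of density at least $e^{-D/8}$ contains at least $e^{5D/32}$ points at pairwise Hamming distance at least $D/8$.*

**Proof.** By Hoeffding's inequality, a Hamming ball of radius $D/8$ has density at most $e^{-9D/32}$. Choose the points greedily. ∎

We now fix parameters for the rest of the paper. A random $k'\times k$ sign matrix with $k'\le k$ has expected operator norm $O(\sqrt k)$ [17]. So there is an absolute $C_0\ge2$ such that at least $90\%$ of these matrices have operator norm at most $C_0\sqrt k$. Put

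$$c_1=\frac1{17C_0^2},\qquad\epsilon_0=\frac{c_1}{20},\qquad k=\lfloor c_1/\epsilon\rfloor.$$

Then $k\ge20$, $k\ge c_1/(2\epsilon)$ and $k\le c_1\sqrt d$. Let $H$ be a Hadamard matrix whose order $h$ is the largest power of two not exceeding $d$. Unused features are set to zero.

**Proof of the lower bound in Theorem 1.** We prove the two terms separately.

*The term $\min\{T/\epsilon,r\}$.* Let $k'=\min\{r,k\}$ and $T'=\max\{1,\min\{T,\lfloor r/(2k)\rfloor\}\}$. Then

$$T'k\le h,\qquad \tfrac14\min\{Tk,r\}\le T'k'\le r.$$

In an $h\times h$ matrix, fix $T'$ blocks of size $k'\times k$ on disjoint rows and columns. Let $P$ be uniform on their $D=T'k'k$ entries. This is a $T'$-mixture.

Fill each block with $S/(C_0\sqrt k)$, where $S$ is a sign matrix with $\|S\|_{op}\le C_0\sqrt k$, and put zeros elsewhere. The resulting matrix $W$ has $\|W\|_{op}\le1$ and rank at most $r$.

Take $X=Y=H$ and $G=HWH^T/h^2$. Then $X^TGY=W$. Moreover $\|G\|_\square\le1$, since $\|H^Tx/h\|_2\le1$ for $x\in[-1,1]^h$. Hence $W\in\mathcal F_r$.

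The allowed sign patterns have density at least $0.9^{T'}\ge e^{-D/8}$. Lemma 5 supplies $e^{5D/32}\ge16$ matrices that satisfy Lemma 4 with $\eta=1/(2C_0^2k)>8\epsilon$. Therefore

$$s^*\ge cDk\ge c\min\{T/\epsilon,r\}/\epsilon^2.$$

When $T=1$, deleting the rows and columns outside the block makes the sampling uniform.

*The term $\log d$.* This is the usual packing for sparse regression [19]. Take $X=H$, one item with feature vector $e_1$, and uniform sampling. Form $k$ disjoint groups of features, each of size $b=\lfloor h/k\rfloor\ge4\sqrt d$.

For $u\in[b]^k$, let $G_u=k^{-1}\sum_le_{(l,u_l)}e_1^T$, where $(l,u_l)$ is feature $u_l$ of group $l$. This matrix has rank one and $\|G_u\|_\square=1$. By orthogonality, the matrices $F_u=X^TG_uY$ satisfy

$$\|F_u\|_P^2=1/k,\qquad\|F_u-F_{u'}\|_P^2=2\operatorname{dist}(u,u')/k^2,$$

where dist is Hamming distance. A greedy choice gives at least $b^k/(2^kb^{k/2})\ge d^{k/4}$ words at pairwise distance at least $k/2$. Lemma 4 with $\eta=1/k$ gives $s^*\ge ck^2\log d$. ∎

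## C Construction of the Example

### C.1 The code

Let $\ell\ge0$ be a multiple of $8$, and let $\mathcal Z$ be the set of vectors of weight $\ell/4$ in $\mathbb F_2^\ell$. Let $L=\sum_{i\le\ell/8}\binom\ell i$. For $\alpha\in\mathbb F_2^\ell$, let $\phi(\alpha)\in\mathbb F_2^L$ list the values at $\alpha$ of all multilinear monomials of degree at most $\ell/8$.

The next lemma is the polynomial splitting of [14, 15, 16].

**Lemma 6.** *For every $\omega\in\mathbb F_2^{\mathcal Z}$ there are maps $\sigma,\sigma':\mathbb F_2^\ell\to\mathbb F_2^L$ such that*

$$\omega_\zeta=\langle\phi(\beta),\sigma(\alpha)\rangle+\langle\phi(\alpha),\sigma'(\beta)\rangle\qquad\text{whenever }\alpha+\beta=\zeta\in\mathcal Z.$$

**Proof.** Let $Q(\xi)=\sum_{\zeta\in\mathcal Z}\omega_\zeta\prod_{i:\zeta_i=1}\xi_i$. All vectors in $\mathcal Z$ have the same weight, so $Q(\zeta)=\omega_\zeta$.

Each monomial of $Q(\alpha+\beta)$ is multilinear and has total degree $\ell/4$. It therefore has degree at most $\ell/8$ in $\beta$ or in $\alpha$. Collect the monomials of the first kind according to their factor in $\beta$; the coefficients define $\sigma(\alpha)$. Collect the remaining monomials according to their factor in $\alpha$; the coefficients define $\sigma'(\beta)$. ∎

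### C.2 The decoder as an interaction matrix

Let $B$ be the least power of two with $B\ge|\mathcal Z|$.

**Lemma 7.** *For each integer $R\ge1$, there are $R|\mathcal Z|$ vectors $x_e$ with $2^\ell B\,2^{LR}$ coordinates in $\{\pm1\}$ that have the following property. For every sign pattern $(w_e)$, some $G_w$ satisfies*

$$\operatorname{rank}G_w\le2^\ell B,\qquad\|G_w\|_\square\le1,\qquad x_e^TG_wx_e=w_e\ \text{ for all }e.$$

**Proof.** Let $\chi_\zeta\in\{\pm1\}^B$, for $\zeta\in\mathcal Z$, be distinct rows of a Hadamard matrix. Index the features by triples $(\alpha,b,\theta)$, where $\alpha\in\mathbb F_2^\ell$, $b\in[B]$ and $\theta=(\theta_1,\dots,\theta_R)\in(\mathbb F_2^L)^R$. For $e=(\zeta,\rho)\in\mathcal Z\times[R]$, define

$$x_e(\alpha,b,\theta)=\chi_\zeta(b)\,(-1)^{\langle\phi(\alpha+\zeta),\,\theta_\rho\rangle}.$$

These vectors do not depend on $w$.

Let $S_\zeta$ be the permutation matrix with $S_\zeta(\alpha,\beta)=1$ when $\alpha+\beta=\zeta$. Put

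$$U=\sum_{\zeta\in\mathcal Z}S_\zeta\otimes\frac{\chi_\zeta\chi_\zeta^T}{B}.$$

The second factors are projections onto mutually orthogonal lines, so $\|U\|_{op}\le1$.

Given $w$, write $w_{(\zeta,\rho)}=(-1)^{\omega^\rho_\zeta}$. Apply Lemma 6 to each $\omega^\rho$ to obtain maps $\sigma_\rho,\sigma'_\rho$. Write $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_R)$ and $\boldsymbol\sigma'=(\sigma'_1,\dots,\sigma'_R)$.

Let $G_w$ equal $U/(2^\ell B)$ on the rows $(\alpha,b,\boldsymbol\sigma(\alpha))$ and the columns $(\beta,b',\boldsymbol\sigma'(\beta))$, and let it be zero elsewhere. Its rank is at most $2^\ell B$. A vector in the cube, restricted to these rows or columns, has norm at most $\sqrt{2^\ell B}$. Hence $\|G_w\|_\square\le1$.

For $e=(\zeta,\rho)$, the restrictions of $x_e$ to these rows and columns are $f\otimes\chi_\zeta$ and $f'\otimes\chi_\zeta$, where

$$f(\alpha)=(-1)^{\langle\phi(\alpha+\zeta),\sigma_\rho(\alpha)\rangle},\qquad f'(\beta)=(-1)^{\langle\phi(\beta+\zeta),\sigma'_\rho(\beta)\rangle}.$$

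By orthogonality of the $\chi$'s, only the term of $U$ indexed by $\zeta$ contributes. Thus

$$x_e^TG_wx_e=2^{-\ell}\sum_\alpha f(\alpha)f'(\alpha+\zeta).$$

By Lemma 6, every summand equals $w_e$. ∎

### C.3 Proof of Theorem 2

**Part (a).** Choose the largest multiple $\ell$ of $8$ with $2^\ell B\le r$. The value $\ell=0$ is always allowed.

The binary entropy function satisfies $0.811<H_2(1/4)<0.812$ and $H_2(1/8)<0.544$. Standard binomial estimates give

$$\frac{2^{0.811\ell}}{\ell+1}\le|\mathcal Z|\le2^{0.812\ell},\qquad L\le2^{0.544\ell}\le r^{3/5}.$$

By maximality of $\ell$, we have $r\le C\,2^{1.812\ell}$. Since $1.812/7<0.259$,

$$\frac{|\mathcal Z|}{L}\ge\frac{2^{0.267\ell}}{\ell+1}\ge c\,2^{0.259\ell}\ge c\,r^{1/7}.$$

Take $R=\lfloor\log_2(d/r)/L\rfloor$, so that Lemma 7 uses at most $r2^{LR}\le d$ features. We have $\log_2r\le r^{3/5}$ and $\log_2d\ge4r^{3/5}$. Hence $\log_2(d/r)\ge\frac12\log_2d\ge L$, which gives $R\ge\log_2d/(4L)$.

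Let the $x_e$ be the feature vectors of both the users and the items. By Lemma 7, the $R|\mathcal Z|\ge c\,r^{1/7}\log d$ diagonal entries take every sign pattern. The matrices $G_w$ used here themselves have rank at most $r$. ∎

**Part (b).** If $r\epsilon\le1$ or $\log d\le8r^{6/7}$, then $(r\epsilon)^{1/7}\log d\le8r+\log d$, and Theorem 1 suffices. Otherwise, with $k$ as in Section B, put

$$r_0=\lfloor r/k\rfloor\ge r\epsilon,\qquad d_0=\lfloor d/k\rfloor\ge\sqrt d.$$

Then $\log_2d_0\ge4r_0^{3/5}$. Apply the construction of part (a) with $(r_0,d_0)$. It gives vectors $x_1,\dots,x_{n_0}$ and matrices $G_w$, with $n_0\ge c(r\epsilon)^{1/7}\log d$.

We average $k$ copies of this construction. For $e\in[n_0]$ and $u\in[h]$, give user $(e,u)$ the features $(H_{u1}x_e,\dots,H_{uk}x_e)$. Give item $e$ the features $(x_e,\dots,x_e)$. This uses at most $kd_0\le d$ features. Let $P$ be uniform on the entries $((e,u),e)$.

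For $w=(w^1,\dots,w^k)\in\{\pm1\}^{kn_0}$, take the block diagonal matrix

$$G=\frac1k\,(G_{w^1}\oplus\dots\oplus G_{w^k}).$$

It has rank at most $kr_0\le r$, and $\|G\|_\square\le1$. The corresponding matrix $F_w$ has value $k^{-1}\sum_lH_{ul}w^l_e$ at $((e,u),e)$. Since the columns of $H$ are orthogonal,

$$\|F_w\|_P^2=\frac1k,\qquad\|F_w-F_{w'}\|_P^2=\frac{4\operatorname{dist}(w,w')}{k^2n_0}.$$

Lemma 5 with $D=kn_0$ gives $e^{5D/32}\ge16$ matrices that satisfy Lemma 4 with $\eta=1/(2k)>8\epsilon$. Therefore

$$s^*\ge ck^2n_0\ge c\,\frac{(r\epsilon)^{1/7}\log d}{\epsilon^2}.$$

Combining this with the lower bound of Theorem 1 completes the proof. ∎
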